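# The Hamiltonian Inclusion for Nearly Convex Velocity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded Lipschitz differential inclusions with convex velocity sets, every $W^{1,1}$ local minimizer $\bar x(\cdot)$ satisfies the Hamiltonian inclusion and the transversality condition. Vinter showed that convexity along $\bar x(\cdot)$ is not enough. In his example, the distance between the velocity set and its convex hull is of order $|x-\bar x(t)|$. We show that no rate of decay of this distance is enough. For every positive non-decreasing function $\omega$, we construct a counter-example in $\mathbb R^3$, with a closed endpoint constraint set, in which the distance is at most $\omega(|x-\bar x(t)|)$.

The dimension is minimal, and an irregular endpoint set is unavoidable. If the distance is $o(|x-\bar x(t)|)$, the partially convexified Hamiltonian inclusion holds for all closed endpoint sets in dimensions one and two, and for amenable (for instance, convex) endpoint sets in every dimension. For amenable endpoint sets and velocity sets convex along $\bar x(\cdot)$, we also bound the error in the inclusion, using the convexified subdifferential of the cost. Rescaled versions of Vinter's example attain this bound asymptotically.

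**Keywords:** Optimal Control, Differential Inclusions, Hamiltonian Inclusion, Transversality.

## 1 Introduction

The Hamiltonian does not distinguish a velocity set from its convex hull. It is therefore natural to ask how close the two must be for Hamiltonian necessary conditions to remain valid. We study this question for the problem

$$(P)\ \begin{cases}\text{Minimize } g(x(0),x(1))\\ \text{over } x(\cdot)\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(0),x(1))\in C.\end{cases}$$

Solutions of the differential inclusion are called $F$-trajectories. Write $e(x)=(x(0),x(1))$, and call a trajectory feasible if $e(x)\in C$. A feasible $F$-trajectory $\bar x(\cdot)$ is a *$W^{1,1}$ local minimizer*, of radius $\delta>0$, if it has least cost among feasible $F$-trajectories with $\|x-\bar x\|_{W^{1,1}}\le\delta$. Here $\|x\|_{W^{1,1}}=|x(0)|+\int_0^1|\dot x|\,dt$. Using the uniform norm instead defines an *$L^\infty$ local minimizer*.

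The basic hypotheses involve integrable functions $c(\cdot)$, $k(\cdot)$ and a number $\bar\epsilon>0$.

**(H1):** $F$ is $\mathcal L\times\mathcal B$ measurable with non-empty closed values, $g$ is locally Lipschitz, and $C$ is closed.

**(H2):** $F(t,x)\subset c(t)\mathbb B$ for all $x\in\bar x(t)+\bar\epsilon\mathbb B$, a.e. $t$.

**(H3):** $F(t,x)\subset F(t,x')+k(t)|x-x'|\mathbb B$ for all $x,x'\in\bar x(t)+\bar\epsilon\mathbb B$, a.e. $t$.

Define

$$H(t,x,p)=\max_{v\in F(t,x)}p\cdot v,\qquad Q(t,p)=\operatorname{co}\{q\mid(q,\dot{\bar x}(t))\in\partial_{x,p}H(t,\bar x(t),p)\}.$$

A *multiplier* is a non-zero pair $(\lambda,p(\cdot))\in[0,\infty)\times W^{1,1}$. The transversality condition, the Hamiltonian inclusion and its stronger, partially convexified form are, respectively,

$$(p(0),-p(1))\in\lambda\partial g(e(\bar x))+N_C(e(\bar x)),\tag{1}$$

$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),p(t))\quad\text{a.e.},\tag{2}$$

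$$-\dot p(t)\in Q(t,p(t))\quad\text{a.e.}\tag{3}$$

The following three theorems are known under (H1)–(H3).

**Theorem 1.1** (Euler Lagrange Inclusion [8], [14]). *At a $W^{1,1}$ local minimizer, some multiplier satisfies (1) and*

$$\dot p(t)\in\operatorname{co}\{q\mid(q,p(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}$$

For convex valued $F$, the dualization theorem [10], [1] asserts that

$$\operatorname{co}\{q\mid(q,p)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\subset-Q(t,p).\tag{4}$$

**Theorem 1.2** (Convex Velocity Sets). *If $F$ is convex valued, then at a $W^{1,1}$ local minimizer some multiplier satisfies (1) and (3).*

**Theorem 1.3** (Clarke [3]). *At an $L^\infty$ local minimizer, some multiplier satisfies (1) and (2), whether or not $F$ is convex valued.*

Vinter [15] obtained (3) for $L^\infty$ local minimizers under a normality hypothesis. Ioffe [9] has since placed that result and Thm. 1.3 in a framework allowing unbounded velocity sets. The main result of [15] is an example in $\mathbb R^3$ showing that Thm. 1.3 is false for $W^{1,1}$ local minimizers. By [15, Section 3(v)], it remains false when $F(t,\bar x(t))$ is convex for all $t$.

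To measure the gap between that example and Thm. 1.2, put

$$\rho(t,x)=\max_{v\in\operatorname{co}F(t,x)}d_{F(t,x)}(v),\qquad \kappa(t)=\limsup_{x\to\bar x(t),\ x\ne\bar x(t)}\frac{\rho(t,x)}{|x-\bar x(t)|}.$$

The function $\rho(t,\cdot)$ is $2k(t)$-Lipschitz near $\bar x(t)$. Thus $\kappa(t)$ is finite precisely when $F(t,\bar x(t))$ is convex, and then $\kappa(t)\le2k(t)$. Thm. 1.2 assumes $\rho\equiv0$, whereas Vinter's example has $\kappa>0$. Two questions arise.

- Can the convexity hypothesis in Thm. 1.2 be replaced by $\kappa=0$, or at least by sufficiently rapid decay of $\rho$?
- When $\kappa>0$, by how much can the Hamiltonian inclusion fail?

Section 2 shows that, for $n=3$ and general closed $C$, no rate of decay suffices. Section 3 gives a second example, in higher dimension, in which $C$ is a semi-algebraic cone independent of the rate. On the other hand, $\kappa=0$ does suffice if $n\le2$ or if $C$ is amenable (Thm. 4.1). For amenable $C$, Thm. 4.2 answers the second question with an explicit bound, and Prop. 3.2 supplies an asymptotically matching lower bound.

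The closest precedent for our examples, besides [15], is Bressan's construction [2] of two sets that meet at only one point although their tangent cones are strongly transversal. Sussmann [12] used it to show that maximum principles allowing differentiable, non-Lipschitz dynamics can fail with Clarke or limiting normal cones. We borrow the idea that a perturbation negligible to first order can slip through a set whose normal cones reveal no gap. Here this must be achieved with Lipschitz dynamics, at a prescribed rate, and with three state variables.

**Notation:** $\mathbb B$ is the closed unit ball, $d_A$ is the distance to $A$, and $a^+=\max\{a,0\}$. For $v\in\mathbb R^2$, $v^\perp$ is its rotation through a right angle. A vector $\xi$ is a regular normal to a closed set $A$ at $x$ if $\xi\cdot(x'-x)\le o(|x'-x|)$ for $x'\in A$. The limiting normal cone $N_A(x)$ consists of limits of regular normals at points tending to $x$. The symbol $\partial$ denotes the limiting subdifferential, whose calculus can be found in [11], [14].

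## 2 An Example

Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing. Choose $r\in C^\infty(\mathbb R)$ such that

$$r(s)=0\ \ (s\le0),\qquad 0<r(s)\le\min\{1,\omega(s)\}\ \ (s>0),\qquad |r'|\le1.\tag{5}$$

A series of bump functions with sufficiently small positive coefficients will do. We first construct a planar vector field of size $r(s)$ whose derivative in one direction stays away from zero.

**Lemma 2.1.** *There are $M\ge1$ and an $M$-Lipschitz map $\varphi:\mathbb R^2\to\mathbb R^2$ of the variable $y=(s,\tau)$, zero for $s\le0$ and smooth for $s>0$, such that $T=\partial\varphi/\partial\tau$ and $\varphi$ satisfy*

$$|\varphi|\le Mr(s),\qquad M^{-1}\le|T|\le M,\qquad\|DT\|\le M/r(s)\qquad(s>0).\tag{6}$$

**Proof.** Consider the $2\pi$-periodic curves $\gamma_0(\tau)=(\sin\tau,\sin2\tau)$ and $\gamma_1(\tau)=\frac12\gamma_0(2\tau)$. Their velocities lie on the simple arc $\{(c,4c^2-2)\mid|c|\le1\}$, which misses the origin. Both curves are therefore immersions with rotation number zero.

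By the Whitney–Graustein theorem [17], closed plane immersions with equal rotation numbers are regularly homotopic. So $\gamma_0$ and $\gamma_1$ are joined by a smooth family $\gamma_\theta$, $0\le\theta\le1$, of $2\pi$-periodic immersions. We take it independent of $\theta$ near $0$ and near $1$. The rule $\gamma_{\theta+1}(\tau)=\frac12\gamma_\theta(2\tau)$ extends it smoothly to all $\theta\ge0$.

For $s>0$, set $\theta(s)=-\log_2r(s)$ and $\varphi(s,\tau)=\gamma_{\theta(s)}(\tau)$. When $j\le\theta(s)\le j+1$, we have

$$\varphi(s,\tau)=2^{-j}\gamma_{\theta(s)-j}(2^j\tau),\qquad r(s)\le2^{-j}\le2r(s),\qquad|\theta'(s)|\le\frac1{r(s)\log2}.$$

Compactness of the original family now gives (6) and a uniform bound on $D\varphi$. The extension by zero is continuous, hence Lipschitz. ∎

Put $\eta=1/(4M^4)$ and $\delta=\eta/(16M^3)$. Define an open neighbourhood of the part of the graph of $\varphi$ over $s>0$, and its complement, by

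$$U=\{(y,w)\in\mathbb R^2\times\mathbb R^2\mid s>0,\ |(w-\varphi(y))\cdot T(y)|+|(w-\varphi(y))\cdot T(y)^\perp|<\eta r(s)\},$$

$$\Sigma=\mathbb R^4\setminus U.$$

With state $x=(y,z)=(s,\tau,z)\in\mathbb R^3$, consider

$$(E)\ \begin{cases}\text{Minimize }-s(0)\text{ subject to}\\ (\dot y,\dot z)\in F(x):=\big(\{\delta\varphi(y)\}\times[-1,1]\big)\cup\big(\delta Mr(s)\mathbb B\times\{-1,1\}\big),\\ \big(y(0),\ \delta^{-1}(y(1)-y(0))\big)\in\Sigma.\end{cases}$$

**Proposition 2.2.** *Problem (E) satisfies (H1)–(H3) at the feasible trajectory $\bar x(\cdot)\equiv0$, and:*

*(a): $F(0)$ is convex, and $\rho(x)\le\omega(|x|)$ for all $x\ne0$;*

*(b): $\bar x(\cdot)$ is a $W^{1,1}$ local minimizer;*

*(c): no multiplier satisfies both (1) and (2). Consequently none satisfies both (1) and (3).*

**Proof.** The set $\Sigma$ is closed and contains $0$. The multifunction $F$ is the union of two bounded Lipschitz multifunctions with compact values. This verifies the hypotheses.

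(a): By (6), $\operatorname{co}F(x)=\delta Mr(s)\mathbb B\times[-1,1]$. Hence $\rho(x)\le2\delta Mr(s)\le r(s)$, and (5) applies.

(b): Take an $F$-trajectory with $\|x\|_{W^{1,1}}\le\delta$ and $s(0)>0$. We show that it is infeasible. Put $r_0=r(s(0))$ and $m=\max_t|y(t)-y(0)|$. Since $|\dot y|\le\delta M(r_0+m)$, we have $m\le2\delta Mr_0\le r_0$. In particular $r(s(t))\le2r_0$ for all $t$.

The set on which $|\dot z|=1$ has measure at most $\delta$. Off this set, $\dot y=\delta\varphi(y)$. On it, $|\delta^{-1}\dot y-\varphi(y)|\le4Mr_0$. Therefore $w=\delta^{-1}(y(1)-y(0))$ satisfies

$$|w-\varphi(y(0))|\le Mm+4\delta Mr_0\le6\delta M^2r_0<\frac{\eta r_0}{2M}.$$

As $|T|\le M$, it follows that $(y(0),w)\in U$.

(c): We claim that, for some constant $M'$,

$$|\xi|\le M'|\xi_\tau|\qquad\text{for all }\xi=(\xi_s,\xi_\tau,\xi_w)\in N_\Sigma(0).\tag{7}$$

It suffices to prove this uniformly for regular normals at boundary points $(y,w)$ of $\Sigma$. All such points have $s\ge0$.

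Suppose $s=0$. Since $U\subset\{|w|\le2Mr(s)\}$, we have $w=0$. Since $r(s)=o(s)$, every ray from $(y,0)$ with non-zero $w$-component initially stays in $\Sigma$. The directions of these rays are dense, so the only regular normal is zero.

Suppose $s>0$. For some choice of the two signs, the smooth function

$$\ell(y,w)=(w-\varphi(y))\cdot(\pm T(y)\pm T(y)^\perp)-\eta r(s)$$

vanishes at the given point, and $\{\ell\ge0\}\subset\Sigma$ locally. At that point $|w-\varphi(y)|\le M\eta r(s)$. By (6), $|\nabla\ell|$ is bounded there by a constant depending only on $M$, and

$$|\partial\ell/\partial\tau|\ge|T|^2-2|w-\varphi|\,\|DT\|\ge M^{-2}-2M^2\eta=\tfrac12M^{-2}.$$

A regular normal to $\Sigma$ is also one to $\{\ell\ge0\}$, so it is a multiple of $\nabla\ell$. This proves (7).

Now suppose $(\lambda,p(\cdot))$ satisfies (1) and (2). The Hamiltonian is

$$H(x,p)=\delta Mr(s)|p_y|+|p_z|.$$

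Since $r$ is smooth and $r'(0)=0$, (2) forces $p$ to be constant. Use the endpoint coordinates $(y(0),w,z(0),z(1))$, in which $C=\Sigma\times\mathbb R^2$. In these coordinates

$$p\cdot x(0)-p\cdot x(1)=-\delta p_y\cdot w+p_z(z(0)-z(1)).$$

So (1) says that $p_z=0$ and $(\lambda,0,-\delta p_y)\in N_\Sigma(0)$. By (7), $\lambda=0$ and $p_y=0$. ∎

## 3 Discussion

**(i):** By Thm. 1.3, $\bar x(\cdot)$ is not an $L^\infty$ local minimizer for (E). As in [15], the velocities with $|\dot z|=1$ determine the Hamiltonian, but trajectories close to $\bar x(\cdot)$ in $W^{1,1}$ can use them only briefly. Appending state variables with zero velocity and free endpoints gives examples for every $n\ge3$.

**(ii):** The example in [15] depends on a function that is not differentiable at the minimizer. In (E), $F$ is generated by the vector fields $(\delta\varphi(y),u)$ with $|u|\le1$ and $(\delta Mr(s)b,\pm1)$ with $|b|\le1$. Each is Lipschitz and everywhere differentiable, with zero derivative at the origin.

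**(iii):** The endpoint set in (E) oscillates and depends on $\omega$. Both features can be removed by increasing the dimension.

**Proposition 3.1.** *For $n=11$ there are a linear cost $g$ and a semi-algebraic cone $C$, which is the graph of a Lipschitz map, with the following property. For every $\omega$ as above, there is a bounded, Lipschitz, autonomous $F$ for which all assertions of Prop. 2.2 hold.*

**Proof.** For $(a,b,c)\in\mathbb C\times\mathbb C\times\mathbb R=\mathbb R^5$, define

$$h(a,b)=\frac{(2a\bar b,\ |a|^2-|b|^2)}{|(a,b)|},\qquad f(a,b,c)=\big(h(a^2/|a|,b),\ c\big)\in\mathbb R^4,$$

extending the quotients by continuity. The map $f$ is semi-algebraic, Lipschitz and positively homogeneous, and $|f(u)|=|u|$.

The maps $a\mapsto a^2/|a|$ and $h$ (the homogeneous extension of the Hopf fibration) are surjective and norm preserving. They are submersions away from the origin. By homogeneity and composition, there is $M'$ such that, for each $u$, every $w$ sufficiently near $f(u)$ has a preimage within $M'|w-f(u)|$ of $u$. Test a regular normal $(\xi_u,\xi_w)$ to $\operatorname{Gr}f$ with $w=f(u)+\theta\xi_w$, $\theta\downarrow0$, and pass to limiting normals. This gives

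$$|\xi_w|\le M'|\xi_u|\qquad\text{for all }(\xi_u,\xi_w)\in N_{\operatorname{Gr}f}(0).\tag{8}$$

The restriction $f:S^4\to S^3$ is a degree two self-map of $S^4$ followed by a map into $S^3$. Since $\pi_4(S^3)=\mathbb Z/2$ [7], it is null-homotopic, so it extends continuously to a map from the unit ball into $S^3$. Smoothing the difference between this extension and $f$, we obtain a smooth, compactly supported $f_1$ with $|f+f_1|\ge\frac12$ on $\mathbb R^5$.

Put $M=\max|f_1|$, and choose $r$ as in (5) with $\omega/(2M)$ in place of $\omega$. Set $\varphi(s,u)=r(s)f_1(u/r(s))$ for $s>0$ and $\varphi=0$ otherwise. This map is Lipschitz. For $x=(s,u,w,z)\in\mathbb R\times\mathbb R^5\times\mathbb R^4\times\mathbb R$, minimize $-s(0)$ subject to

$$\dot s=0,\quad\dot u=0,\quad(\dot w,\dot z)\in\big(\{\varphi(s,u)\}\times[-1,1]\big)\cup\big(Mr(s)\mathbb B\times\{-1,1\}\big),$$

$$w(0)=f(u(0)),\qquad w(1)=0.$$

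Assertion (a) follows from $\rho\le2Mr(s)$. If $s>0$ and $\|x\|_{W^{1,1}}\le1/(8M)$, the left endpoint condition gives

$$|w(1)|\ge|f(u)+\varphi(s,u)|-\tfrac14r(s)\ge\tfrac14r(s)>0.$$

This proves (b). For (c), we have $H=Mr(s)|p_w|+|p_z|$, so (2) again makes $p$ constant. Transversality at $t=1$ shows that $p_s$, $p_u$ and $p_z$ vanish. At $t=0$ it gives $\lambda=0$ and, by (8), $p_w=0$. ∎

**(iv):** When $\kappa>0$, the Hamiltonian inclusion can fail even for convex $C$. To quantify this, take $\alpha>0$ and $\delta\in(0,1)$, and consider

$$(E_{\alpha,\delta})\ \begin{cases}\text{Minimize }\alpha\delta x_1(1)-x_2(1)\text{ subject to}\\ \dot x\in\{(0,\ \alpha\min\{x_1,0\}+\alpha|u|x_1^+,\ u)\mid|u|\le1\},\\ x(0)\in[0,\infty)\times\{0\}\times\{0\}.\end{cases}$$

For $\alpha=1$ and $\delta=\frac12$, this is the example of [15] with its three velocities joined by two segments.

**Proposition 3.2.** *For $(E_{\alpha,\delta})$, $\bar x(\cdot)\equiv0$ is a $W^{1,1}$ local minimizer of radius $\delta$, and $\kappa\equiv\alpha$. Suppose a multiplier satisfies (1) and, for some integrable $\gamma\ge0$,*

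$$(-\dot p(t),0)\in\operatorname{co}\partial_{x,p}H(0,p(t))+\big(\gamma(t)|p(t)|\mathbb B\times\{0\}\big)\quad\text{a.e.}$$

*Then $\int_0^1\gamma\,dt\ge\alpha(1-\delta)-O(\alpha^2)$ as $\alpha\downarrow0$.*

**Proof.** A feasible trajectory has constant $x_1\ge0$ and cost $\alpha x_1(\delta-\int|\dot x_3|)$. Also $\rho(x)=\alpha x_1^+/\sqrt{1+\alpha^2x_1^2}$. The first two assertions follow.

For the last, we may assume $\int\gamma\le\alpha$. We have $|\dot p|\le(\alpha+\gamma)|p|$, $p(1)=\lambda(-\alpha\delta,1,0)$ and $p_1(0)\le0$. Gronwall's inequality shows that $\lambda>0$ and, after scaling to $\lambda=1$, that $p(t)=(0,1,0)+O(\alpha)$ uniformly. Where $p_2>0$, the Hamiltonian is $\alpha p_2x_1+|p_3|$. Hence

$$\alpha\delta\ge p_1(0)-p_1(1)\ge\alpha\int p_2-\int\gamma|p|\ge\alpha-\int\gamma-O(\alpha^2).\qquad∎$$

## 4 The Partially Convexified Hamiltonian Inclusion Under a First Order Convexity Hypothesis

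**Definition** [11]. $C$ is *amenable* at $\bar e\in C$ if it coincides near $\bar e$ with $G^{-1}(D_0)$, where $G$ is of class $C^1$, $D_0$ is closed and convex, and $DG(\bar e)^T\mu\ne0$ for every non-zero $\mu\in N_{D_0}(G(\bar e))$.

In that case $N_C(\bar e)=DG(\bar e)^TN_{D_0}(G(\bar e))$ [11, Thm. 6.14]. Closed convex sets are amenable. So are sets defined by $C^1$ equalities and inequalities satisfying the Mangasarian–Fromovitz condition.

**Theorem 4.1** (First Order Convexity). *Let $\bar x(\cdot)$ be a $W^{1,1}$ local minimizer for (P). Suppose that (H1)–(H3) hold, that $\kappa(t)=0$ a.e., and that either*

*(a): $C$ is amenable at $e(\bar x)$, or*

*(b): $n\le2$.*

*Then some multiplier satisfies (1) and (3).*

**Theorem 4.2** (Error Bound). *Let $\bar x(\cdot)$ be a $W^{1,1}$ local minimizer of radius $\delta$. Suppose that (H1)–(H3) hold, that $F(t,\bar x(t))$ is convex a.e., and that $C$ is amenable at $e(\bar x)$. Let $S\subset[0,1]$ be any measurable set such that*

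$$\int_S\ \max_{v\in F(t,\bar x(t))}|v-\dot{\bar x}(t)|\,dt<\delta,\tag{9}$$

*and let $\chi$ be the characteristic function of $[0,1]\setminus S$. Then some multiplier satisfies*

*(i): $(p(0),-p(1))\in\lambda\operatorname{co}\partial g(e(\bar x))+N_C(e(\bar x))$,*

*(ii): $-\dot p(t)\in Q(t,p(t))+\chi(t)\kappa(t)|p(t)|\mathbb B$ a.e.*

**Remarks**

(a): By Prop. 2.2 and Thm. 4.1, the hypothesis $\kappa=0$ can replace convexity in Thm. 1.2, for all closed $C$, if and only if $n\le2$.

(b): In $(E_{\alpha,\delta})$, condition (9) allows every $S$ of measure less than $\delta$. So $\int\chi\kappa$ can be made arbitrarily close to $\alpha(1-\delta)$. By Prop. 3.2, Thm. 4.2 becomes false if $\kappa$ is multiplied by any constant less than $1$, or if $\delta$ in (9) is multiplied by any constant greater than $1$.

(c): Variational principles move the minimizer to nearby trajectories, along which first order convexity is lost. For amenable $C$ we use a fixed point argument instead. Halkin [6] used fixed points to treat merely differentiable data, and Tuan [13] used continuous families of trajectories to treat non-convex inclusions. Below, one fixed point supplies both the comparison trajectory and the approximate costate.

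## 5 Proofs for Amenable Endpoint Sets

### Preliminaries

By translation, assume $\bar x(\cdot)\equiv0$. Composing $F(t,\cdot)$ with the projection onto $\bar\epsilon\mathbb B$ makes (H2) and (H3) global. We may likewise take $g$ and $G$ globally Lipschitz. These changes are harmless, because all trajectories compared with $\bar x(\cdot)$ will be uniformly close to $0$.

Next use a new time variable proportional to $\int_0^t(1+c+k)$. This preserves the two norms, condition (9) and the conclusions. Thus, in Sections 5 and 6, there is a constant $k\ge1$ such that $F(t,x)\subset k\mathbb B$ and $F(t,\cdot)$ is $k$-Lipschitz.

We use Mazur's theorem in the following form. Suppose $p_i\to p$ uniformly and the $\dot p_i$ are uniformly integrable. Suppose also that, for a.e. $t$, the sequence $\dot p_i(t)$ is bounded and its cluster points lie in a closed convex set $Z(t)$. Then $\dot p(t)\in Z(t)$ a.e.

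**Lemma 5.1.** *Let $\Lambda$ be a compact metric space. Let $a\mapsto x_a(\cdot)$ be continuous from $\Lambda$ into the bounded measurable functions with the uniform norm. Let $\ell(t,a,v)$ be measurable in $t$ and continuous in $(a,v)$, and let $\epsilon>0$. There is a continuous map $a\mapsto v_a\in L^1$ such that, for each $a$ and a.e. $t$, $v_a(t)$ belongs to $F(t,x_a(t))$ and maximizes $\ell(t,a,\cdot)$ over that set to within $\epsilon$.*

**Proof.** Let $\Gamma(t,a)$ be the closure of the set of $v\in F(t,x_a(t))$ at which $\ell$ strictly exceeds its maximum minus $\epsilon$. This set is non-empty and compact. It is measurable in $t$ and lower semicontinuous in $a$.

The measurable selections of $\Gamma(\cdot,a)$ form a closed subset of $L^1$ which is decomposable, that is, stable under splicing along measurable sets. By dominated convergence, this subset depends lower semicontinuously on $a$. Fryszkowski's theorem [5] states that a lower semicontinuous map from a compact metric space to the non-empty closed decomposable subsets of $L^1$ has a continuous selection. ∎

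**Lemma 5.2.** *Suppose $\|x_i\|_{W^{1,1}}\to0$, where $x_i$ is a $W^{1,1}$ local minimizer of*

$$g_i(e(x))+\int_0^1L_i(t,x,\dot x)\,dt$$

*over $\operatorname{co}F$-trajectories with $e(x)\in C_i$. Assume that $C_i$ is closed and $g_i$ is locally Lipschitz. Assume that $L_i$ is integrable in $t$ and $\gamma_i(t)$-Lipschitz in $(x,\dot x)$, with $\int\gamma_i\to0$. Then there are multipliers with $\lambda_i+\|p_i\|_{L^\infty}=1$ and*

$$(p_i(0),-p_i(1))\in\lambda_i\partial g_i(e(x_i))+N_{C_i}(e(x_i))$$

*such that, along a subsequence, $\lambda_i$ converges and $p_i$ converges uniformly to a solution of (3).*

**Proof.** Absorb the integral into an additional state and apply Thm. 1.1. The additional costate is the constant $-\lambda_i$. The intersection rule for normal cones gives

$$\dot p_i(t)\in\operatorname{co}\{q\mid(q,p_i(t))\in N_{\operatorname{Gr}\operatorname{co}F(t,\cdot)}(x_i(t),\dot x_i(t))+\gamma_i(t)\mathbb B\}.$$

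Every $q$ on the right satisfies $|q|\le k+(k+1)\gamma_i(t)$. So along a subsequence $p_i$ converges uniformly, and $\dot x_i$ and $\gamma_i$ tend to $0$ a.e. Carathéodory's theorem, closedness of the normal cone mapping and Mazur's theorem give the Euler Lagrange inclusion for $\operatorname{co}F$ in the limit. Now apply (4). ∎

### A fixed point argument

**Proposition 5.3.** *Let $\psi:\mathbb R^{2n}\to\mathbb R^m$ be Lipschitz, and let $D\ni\psi(0)$ be closed and convex. Let $\chi$ be the characteristic function of the complement of a measurable set $S\subset[0,1]$. Take $\operatorname{co}F$-trajectories $z_i\to0$ in $W^{1,1}$, vectors $a_i\to0$, measurable functions $\beta_i(t)\ge\rho(t,z_i(t))$ and positive numbers $\epsilon_i,\sigma_i$ such that*

$$\sigma_i\to0,\qquad\epsilon_i/\sigma_i^2\to0,\qquad d_D(\psi(e(z_i))+a_i)\le\epsilon_i,\qquad\int\beta_i\le\epsilon_i.$$

*Then there are $F$-trajectories $x_i$, tending uniformly to $0$, with*

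$$|x_i(0)-z_i(0)|+\int\chi|\dot x_i-\dot z_i|=O(\epsilon_i/\sigma_i),\tag{10}$$

*for which at least one of the following holds.*

*(A): $\psi(e(x_i))+a_i\in D$ for all large $i$.*

*(B): There are a unit vector $\mu\in N_D(\psi(0))$, a matrix $A$ in Clarke's generalized Jacobian of $\psi$ at $0$, and an arc $p$ such that*

$$(p(0),-p(1))=A^T\mu,\qquad-\dot p\in Q(t,p)+\chi\kappa^*|p|\mathbb B\quad\text{a.e.}$$

*Here, with the convention $0/0=0$,*

$$\kappa^*(t)=\limsup_{i\to\infty}\frac{(\rho(t,x_i(t))-\beta_i(t))^+}{|x_i(t)-z_i(t)|}.$$

**Proof.** In Steps 1–3 we fix a large $i$, so that $\sigma_i,\epsilon_i\le1$, and omit the index. The letter $M$ denotes constants independent of $i$. We write $y=x-z(t)$.

*Step 1: the fixed point.* For $\sigma\ge0$, the minimax theorem gives

$$\Phi_\sigma(t,x,p):=\max_{v\in\operatorname{co}F(t,x)}\{p\cdot(v-\dot z)-\sigma|v-\dot z|\}=\min_{|p'-p|\le\sigma}\{H(t,x,p')-p'\cdot\dot z\}.\tag{11}$$

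This function is $k(|p|+\sigma)$-Lipschitz in $x$, and is non-negative at $x=z(t)$. Put $\Delta=\Phi_\sigma-\Phi_{2\sigma}\ge0$.

Let $\tilde\Phi$ be the mollification of $\Phi_{2\sigma}$ in $x$, and let $\tilde\psi$ be that of $\psi$, using smooth probability kernels supported in $\epsilon\mathbb B$. Define

$$q(t,x,p)=\int_0^1\nabla_x\tilde\Phi(t,z(t)+\theta y,p)\,d\theta,\qquad h(t,x)=\frac{(\rho(t,x)-\beta(t))^+}{\max\{|y|,\epsilon\}^2}\,y.$$

Both are measurable in $t$ and continuous in the other variables. Since $(\rho-\beta)^+\le2k|y|$, we have

$$q\cdot y\le\Phi_{2\sigma}(t,x,p)+2k(|p|+2)\epsilon,\qquad h\cdot y\ge\rho-\beta-2k\epsilon,\qquad|h|\le2k.\tag{12}$$

Set $f=q-y-\chi(|p|+\sigma)h$. For an arc $x$, also set

$$A(x)=\int_0^1D\tilde\psi\big(e(z)+\theta e(x-z)\big)\,d\theta.$$

Let $\mathcal X$ be the set of $k$-Lipschitz arcs with $|x(0)-z(0)|\le1$. Along these arcs $|f|\le M_0(1+|p|)$, where $M_0$ depends only on $k$. Let $L$ be a Lipschitz constant for $\psi$. Let $\mathcal P$ be the set of $M_0(1+L)\exp(M_0)$-Lipschitz arcs satisfying

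$$1+|p(t)|\le(1+L)\exp(M_0(1-t)).$$

Both sets are convex and compact in the uniform norm.

Lemma 5.1 provides a continuous map $(x,p)\mapsto v_{x,p}\in L^1$ on $\mathcal X\times\mathcal P$ such that $v_{x,p}(t)$ maximizes $p(t)\cdot(v-\dot z)-\sigma\chi|v-\dot z|$ over $F(t,x(t))$ to within $\epsilon$. Put

$$B(b)=\min\{1,(|b|-\sigma)^+\}\,b/|b|,\qquad B(0)=0.$$

Given $(x,p,\mu)\in\mathcal X\times\mathcal P\times\mathbb B$, write $(\zeta_0,\zeta_1)=A(x)^T\mu$. Associate with this point all triples $(\hat x,\hat p,\hat\mu)$ such that

$$\hat x(t)=z(0)+B(p(0)-\zeta_0)+\int_0^tv_{x,p},$$

$$\hat p(t)=-\zeta_1+\int_t^1f(s,x(s),p(s))\,ds,\qquad\hat\mu\in\partial d_D(\psi(e(x))+a).$$

This multifunction maps $\mathcal X\times\mathcal P\times\mathbb B$ into itself. It has closed graph and non-empty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $(x,p,\mu)$, and $x$ is then an $F$-trajectory.

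*Step 2: an integral estimate.* The choice of $v_{x,p}$ gives

$$p\cdot\dot y-\sigma\chi|\dot y|\ge\Phi_\sigma(t,x,p)-\chi(|p|+\sigma)\rho(t,x)-\epsilon.$$

Off $S$, this follows from the definition of $\rho$. On $S$, it holds because a linear function has the same maximum over $F$ and $\operatorname{co}F$. Since $\dot p=-f$, (12) yields

$$\frac d{dt}(p\cdot y)\ge\sigma\chi|\dot y|+\Delta(t,x,p)+|y|^2-M(\epsilon+\beta).$$

On the other hand, $b\cdot B(b)\ge\sigma|B(b)|$, so

$$p(1)\cdot y(1)-p(0)\cdot y(0)\le-\mu\cdot\big(\psi(e(x))-\psi(e(z))\big)+2L\epsilon-\sigma|y(0)|.$$

By the subgradient inequality for the convex function $d_D$, the first term on the right is at most $d_D(\psi(e(z))+a)\le\epsilon$. Integration therefore gives

$$\sigma|y(0)|+\int_0^1\big(\sigma\chi|\dot y|+\Delta(t,x,p)+|y|^2\big)\,dt\le M\epsilon.\tag{13}$$

This proves (10). The arcs $y_i$ are equi-Lipschitz and tend to zero in $L^2$, so $x_i\to0$ uniformly.

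*Step 3: the vectors $q$.* Fix $t$. Suppose $\Phi_{2\sigma}(t,\cdot,p)$ has gradient $q'$ at a point $x'$, and let $p'$ attain the minimum in (11) there, with $2\sigma$ in place of $\sigma$.

The function $(x'',p'')\mapsto H(t,x'',p'')-p''\cdot\dot z$, restricted to $p''\in p+2\sigma\mathbb B$, majorizes $\Phi_{2\sigma}(t,x'',p)$, with equality at $(x',p')$. It therefore has $(q',0)$ as a subgradient at that point. The sum rule gives $v'$ such that

$$(q',v')\in\partial_{x,p}H(t,x',p'),\qquad\dot z-v'\in N_{p+2\sigma\mathbb B}(p').$$

Since $H$ is continuous in $(x,p)$ and is a support function in $p$, the first relation implies $v'\in\operatorname{co}F(t,x')$ and $p'\cdot v'=H(t,x',p')$. The second then gives

$$\Phi_{2\sigma}(t,x',p)=p'\cdot(v'-\dot z)=p\cdot(v'-\dot z)-2\sigma|v'-\dot z|.$$

Hence $\sigma|v'-\dot z|\le\Delta(t,x',p)$.

The vector $q(t,x(t),p(t))$ is an average, and thus a convex combination, of such gradients $q'$ at points with $|x'-x(t)|\le|y(t)|+\epsilon$. For all of them,

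$$|v'-\dot z(t)|\le\eta(t):=\sigma^{-1}\big(\Delta(t,x(t),p(t))+M(|y(t)|+\epsilon)\big).$$

By (13), $\int\eta\le M\sqrt\epsilon/\sigma$.

*Step 4: passage to the limit.* Suppose (A) fails. Along a subsequence, $\psi(e(x_i))+a_i\notin D$, so $|\mu_i|=1$. We may assume that $\mu_i\to\mu$, $A_i(x_i)\to A$ and $p_i\to p$ uniformly. Since $\int\eta_i\to0$, we may also assume that $\eta_i\to0$ and $\dot z_i\to0$ a.e.

Then $\mu$ is a unit vector in $N_D(\psi(0))$. Each $A_i(x_i)$ is an average of derivatives of $\psi$ at points tending to $0$, so $A$ lies in the generalized Jacobian. For large $i$, the definition of $B$ gives $|p_i(0)-\zeta_{0,i}|\le\sigma_i+|y_i(0)|$. Consequently $(p(0),-p(1))=A^T\mu$.

By Step 3, Carathéodory's theorem and closedness of $\partial_{x,p}H(t,\cdot,\cdot)$, every cluster point of $q_i(t,x_i(t),p_i(t))$ lies in the compact convex set $Q(t,p(t))$, for a.e. $t$. Also $\limsup_i|h_i(t,x_i(t))|\le\kappa^*(t)$. Mazur's theorem gives (B). ∎

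### Proof of Theorem 4.2

Apply Prop. 5.3 with

$$\psi=(g-g(0),G),\qquad D=(-\infty,0]\times D_0,\qquad z_i=0,\qquad\beta_i=0,$$

and with $\epsilon_i=i^{-3}$, $\sigma_i=i^{-1}$, $a_i=(\epsilon_i,0)$. Then $\kappa^*\le\kappa$.

On $S$ we have $|\dot x_i(t)|\le\max_{v\in F(t,0)}|v|+k\|x_i\|_{L^\infty}$. Together with (9) and (10), this shows that $\|x_i\|_{W^{1,1}}<\delta$ for large $i$. Alternative (A) would therefore contradict optimality.

So (B) holds. Write $\mu=(\lambda,\mu_0)$, where $\lambda\ge0$ and $\mu_0\in N_{D_0}(G(0))$. Then

$$(p(0),-p(1))\in\lambda\operatorname{co}\partial g(0)+DG(0)^T\mu_0.$$

If $\lambda=0$, amenability ensures $p\ne0$. ∎

### Proof of Theorem 4.1(a)

We begin with a reduction valid for any closed $C$. There is nothing to prove unless the following holds.

**(N):** No non-zero arc $p$ satisfies (3) and $(p(0),-p(1))\in N_C(0)$.

It suffices to establish the following approximation property.

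**(R):** Whenever $z_i$ are feasible $\operatorname{co}F$-trajectories with $0<r_i:=\|z_i\|_{W^{1,1}}\to0$, there are feasible $F$-trajectories $x_i$, for large $i$, with $\|x_i-z_i\|_{W^{1,1}}=o(r_i)$.

Indeed, (R) implies that, for each $\eta>0$, the zero arc is a $W^{1,1}$ local minimizer of $g(e(x))+\eta\|x\|_{W^{1,1}}$ over feasible $\operatorname{co}F$-trajectories. Otherwise there would be $z_i$ as in (R) with $g(e(z_i))<g(0)-\eta r_i$, and then $g(e(x_i))<g(0)$ for large $i$. Letting $\eta\downarrow0$ and applying Lemma 5.2 gives a multiplier satisfying (1) and (3).

Given $z_i$ as in (R), define

$$\beta_i(t)=\max_{|x|\le2r_i}\rho(t,x),\qquad\epsilon_i=r_i^2+\int_0^1\beta_i\,dt.\tag{14}$$

We have $\beta_i/r_i\le4k$, and $\beta_i/r_i\to0$ a.e. because $\kappa=0$. Thus $\epsilon_i=o(r_i)$.

Now let $C$ be amenable. Apply Prop. 5.3 with $\psi=G$, $D=D_0$, $S=\emptyset$, $a_i=0$ and $\sigma_i=(\epsilon_i/r_i)^{1/2}$. By (10),

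$$\|x_i-z_i\|_{W^{1,1}}=O(\sqrt{\epsilon_ir_i})=o(r_i).$$

In particular $\|x_i\|_{L^\infty}\le2r_i$ for large $i$, so $\kappa^*=0$. Alternative (B) would contradict (N), since $DG(0)^T\mu\ne0$. Alternative (A) gives (R). ∎

## 6 The Planar Case

We prove Thm. 4.1(b). Appending a state with zero velocity and free endpoints if necessary, assume $n=2$. The sets $F(t,0)$ are convex and contain $0$, for a.e. $t$. There are two cases.

### Case 1: $0$ is an extreme point of $F(t,0)$ for a.e. $t$

Here we follow the use of Stegall's theorem in [3], [15]. We also need Visintin's theorem [16]: if selections of a closed convex valued multifunction converge weakly in $L^1$ to an a.e. extreme selection, they converge strongly.

Let $F$-trajectories $x_i$ tend uniformly to $0$. Applying Visintin's theorem to the projections of $\dot x_i(t)$ onto $F(t,0)$ shows that $x_i\to0$ in $W^{1,1}$. Hence the zero arc is optimal among feasible $F$-trajectories with $\|x\|_{L^\infty}\le\epsilon_0$, for some $\epsilon_0>0$.

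The $F$-trajectories with $\|x\|_{L^\infty}\le\epsilon_0$ form a closed bounded subset of the Hilbert space $W^{1,2}$. The function

$$g_i=\max\{g-g(0)+1/i,\ d_C\}$$

is positive at their endpoints. Stegall's theorem [4, p. 43] states that a lower semicontinuous function, bounded below on such a set, attains its minimum after an arbitrarily small linear perturbation. So there are $d_i$, $a_i(\cdot)$ with $|d_i|+\|a_i\|_{L^2}\le1/i$, and a minimizer $x_i$ on this set of

$$g_i(e(x))+d_i\cdot x(0)+\int_0^1\big(i^{-1/2}|x|+a_i\cdot\dot x\big)\,dt.$$

Comparison with the zero arc gives $\int|x_i|=O(i^{-1/2})$. Thus $x_i\to0$ uniformly, and hence in $W^{1,1}$.

By the Relaxation Theorem [14, Section 2.7], every $\operatorname{co}F$-trajectory is a uniform limit of $F$-trajectories. Their velocities converge weakly in $L^2$, so the displayed cost converges too. For large $i$, therefore, $x_i$ is also a local minimizer among $\operatorname{co}F$-trajectories.

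Apply Lemma 5.2, with no endpoint constraint, and the subdifferential rule for a maximum. Whenever $d_C$ is active in $g_i$ at $e(x_i)$ it is positive, so its subgradients there are unit normals to $C$ at nearest points. In the limit we obtain a multiplier $(\lambda',p)$ satisfying (3) and

$$(p(0),-p(1))\in\lambda'\big(\tau\partial g(0)+(1-\tau)\nu\big).$$

Here $\tau\in[0,1]$ and $\nu\in N_C(0)$, with $|\nu|=1$ if $\tau<1$. The pair $(\lambda'\tau,p)$ is non-zero and satisfies (1).

### Case 2: $0$ is not extreme on a set of positive measure

We assume (N) and prove (R). There is a measurable function $u$, non-zero on a set of positive measure, with $\pm u(t)\in F(t,0)$ a.e. Set $u$ to zero outside a suitable subset on which its direction is nearly constant. We can thereby arrange that $u$ vanishes outside an interval $I\subset(0,1)$, and that

$$|I|\le\frac1{4k\exp k},\qquad u_0:=\int u\ne0,\qquad\|u\|_{L^1}\le2|u_0|.\tag{15}$$

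Fix $t_0\in I$. We allow trajectories to jump at $t_0$, and then remove the jump.

For $\xi=(c_0,c_1,w)\in\mathbb R^2\times\mathbb R^2\times L^1$, put $\|\xi\|=|c_0|+|c_1|+\|w\|_{L^1}$ and

$$x_\xi(t)=\begin{cases}c_0+\int_0^tw,&t\le t_0,\\ c_1-\int_t^1w,&t>t_0,\end{cases}\qquad J(\xi)=c_1-c_0-\int_0^1w.$$

Thus $J(\xi)$ is the jump of $x_\xi$. Let $X$ be the closed set of all $\xi$ with $(c_0,c_1)\in C$ and $w(t)\in\operatorname{co}F(t,x_\xi(t))$ a.e.

*Step 1: prescribing the jump.* We claim that there is $\gamma>0$ with the following property. If $\xi\in X$, $j\in\mathbb R^2$ and $\|\xi\|+|J(\xi)-j|/\gamma\le\gamma$, then some $\xi'\in X$ satisfies

$$J(\xi')=j,\qquad\|\xi'-\xi\|\le|J(\xi)-j|/\gamma.\tag{16}$$

If not, Ekeland's principle gives $\gamma_i\downarrow0$, points $\xi_i\to0$ in $X$ and vectors $j_i\ne J(\xi_i)$ such that $\xi_i$ minimizes $|J(\cdot)-j_i|+\gamma_i\|\cdot-\xi_i\|$ over $X$.

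Consider the system with state $(x^-,x^+)$ and velocity sets

$$\operatorname{co}F(t,x^-)\times\{0\}\quad(t\le t_0),\qquad\{0\}\times\operatorname{co}F(t,x^+)\quad(t>t_0).$$

Its trajectories with $(x^-(0),x^+(1))\in C$ correspond to the points $\xi=(x^-(0),x^+(1),\dot x^-+\dot x^+)$ of $X$, and $J(\xi)=x^+(0)-x^-(1)$. Lemma 5.2, applied to this system, gives a non-zero triple $(\lambda,p^-,p^+)$ and a unit vector $\nu$ with

$$(p^-(0),-p^+(1))\in N_C(0),\qquad p^-(1)=p^+(0)=\lambda\nu.$$

The arc $p^-$ solves (3) before $t_0$ and is constant afterwards. The arc $p^+$ is constant before $t_0$ and solves (3) afterwards. Both equal $\lambda\nu$ at $t_0$. Joining them there gives a non-zero arc contradicting (N), which proves the claim.

*Step 2: a path with endpoints in $C$.* Take $z_i$ as in (R), and $\beta_i,\epsilon_i$ as in (14). Omit the index and put $b=\sqrt{\epsilon r}$, so that $\epsilon=o(b)$ and $b=o(r)$. All estimates below are uniform in the parameters as $i\to\infty$.

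The point $\xi_0=(z(0),z(1),\dot z)$ lies in $X$ and has $J(\xi_0)=0$. For large $i$ and any positive integer $N$, repeated use of (16) gives points $\xi_l\in X$, $|l|\le N$, with

$$J(\xi_l)=\frac{lb}N\,u_0^\perp,\qquad\|\xi_{l+1}-\xi_l\|\le\frac{b|u_0|}{N\gamma}.$$

Linear interpolation produces $(|u_0|/\gamma)$-Lipschitz paths on $[-b,b]$. Along a subsequence $N\to\infty$, their finite-dimensional components converge uniformly to a path $c(\cdot)$ in $C$. Fix a sufficiently large $N$ in this subsequence and replace those components by $c(\cdot)$. We obtain a continuous path $\xi(s)=(c(s),w(s))$, with $w(\cdot)$ piecewise affine, such that

$$c(s)\in C,\qquad d_X(\xi(s))\le\epsilon,\qquad|J(\xi(s))-su_0^\perp|\le\epsilon,\qquad\|\xi(s)-\xi_0\|=O(b).$$

*Step 3: a second parameter.* For $\theta=(\theta_1,\theta_2)\in b\mathbb B$, put

$$w_\theta=(1-|\theta_2|)w(\theta_1)-\theta_2u,\qquad\xi_\theta=(c(\theta_1),w_\theta),\qquad A\theta=\theta_1u_0^\perp+\theta_2u_0.$$

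Since $\|w(\theta_1)\|_{L^1}=O(r)$, we have

$$J(\xi_\theta)=A\theta+o(b),\qquad\|\xi_\theta-\xi_0\|=O(b).\tag{17}$$

The vector $w_\theta(t)$ is a convex combination of $w(\theta_1)(t)$ and one of $\pm u(t)$. By convexity of the distance to a convex set,

$$\int d_{\operatorname{co}F(t,x_{\xi(\theta_1)}(t))}(w_\theta(t))\,dt\le(1+k)\epsilon+O(br)=o(b).$$

The difference $|x_{\xi_\theta}-x_{\xi(\theta_1)}|$ is $o(b)$ outside $I$, and is at most $2|u_0|b+o(b)$ on $I$. Moreover $|x_{\xi_\theta}|\le2r$ for large $i$, so $\int\rho(t,x_{\xi_\theta})\le\epsilon$. Consequently

$$\int d_{F(t,x_{\xi_\theta}(t))}(w_\theta(t))\,dt\le2k|I||u_0|b+o(b).\tag{18}$$

*Step 4: removing the jump.* Let $Y$ be the compact convex set of functions bounded by $1+k$ and $k$-Lipschitz on each of $[0,t_0]$ and $(t_0,1]$. Lemma 5.1 gives a continuous map $(\theta,x)\mapsto v\in L^1$ on $b\mathbb B\times Y$ with

$$v(t)\in F(t,x(t)),\qquad|v(t)-w_\theta(t)|\le d_{F(t,x(t))}(w_\theta(t))+\epsilon\quad\text{a.e.}$$

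Write $\xi=(c(\theta_1),v)$, and let $\pi$ be the projection onto $b\mathbb B$. The map $A$ is invertible, since $n=2$ and $|A\theta|=|u_0||\theta|$. By Schauder's theorem,

$$(\theta,x)\longmapsto\big(\pi(\theta-A^{-1}J(\xi)),\ x_\xi\big)$$

has a fixed point in $b\mathbb B\times Y$.

At this point, apply Gronwall's inequality forward from $0$ and backward from $1$. By (15) and (18),

$$\|v-w_\theta\|_{L^1}\le\tfrac12|u_0|b+o(b).$$

Hence (17) gives $|\theta-A^{-1}J(\xi)|\le b/2+o(b)<b$ for large $i$. The projection is therefore inactive, and $J(\xi)=0$.

Thus $x$ is an $F$-trajectory with $e(x)=c(\theta_1)\in C$ and $\|x-z\|_{W^{1,1}}=O(b)=o(r)$. This establishes (R) and completes the proof. ∎
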